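# Criterion Filtering with Quasiconcave Returns: Optimal Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker observes $n$ independent states from an unknown distribution and chooses a policy from a compact convex subset of the unit ball of $R^d$. Each state has an upper semicontinuous, quasiconcave return function with values in $[0,1]$. Expected return need not be quasiconcave. For $L$-Lipschitz returns, $1\le L\le\infty$, the minimax expected loss relative to the global optimum is shown to be, within absolute constant factors,

$$\min\Big\{1,\ \Big(\frac dn\Big)^{1/2},\ \Big(\frac{L\sqrt d}{n}\Big)^{1/2},\ \Big(\frac{L^2}{n}\Big)^{1/3}\Big\}.$$

Without a Lipschitz bound, the optimal rate is attained by a nonlinear criterion filter which rounds each return at random to one bit. In contrast, already in the plane, maximizing a linear filter with weights bounded between positive constants is never uniformly consistent, whatever the prior criterion. When states are drawn independently from a distribution determined by which of finitely many policy classes is used, the one-bit filter has cumulative loss of optimal order.

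## 1. INTRODUCTION

Tesfatsion [14] proposed that a controller facing an unknown state distribution should filter past return functions directly into an estimate of its criterion, and then maximize that estimate. For a linear filter she proved convergence under compactness and continuity assumptions. She left open how an optimal filter should be chosen, and suggested that a nonlinear one might sometimes do better.

Optimal rates are now well understood for concave Lipschitz returns. Economic models, however, often supply only quasiconcavity, and this property is lost under averaging. The true criterion may have many separate local maxima, so it is not evident that quasiconcavity of the individual returns has any statistical value. This paper determines that value for bounded returns and independent states.

Two procedures are described in Sec. 2. The main result, Theorem 3.8, shows that together they attain the minimax rate displayed above. Equivalently, the number of observations needed for a small expected loss $\varepsilon$ has order

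$$\varepsilon^{-2}\min\{d,\ L\sqrt d,\ L^2/\varepsilon\}.$$

Thus a global optimum can be learned with no modulus of continuity, or with no bound on the dimension. In the latter case the cost is $L^2/\varepsilon^3$, compared with $L^2/\varepsilon^2$ for concave returns. Sec. 4 proves the failure of linear filtering in the plane, and Sec. 5 treats control-dependent states. All rates concern observations; computational efficiency is not claimed.

The closest earlier work is as follows. For concave Lipschitz returns, Shalev-Shwartz et al. [12] obtain the rate $L/\sqrt n$ by regularized averaging, although the averages do not converge uniformly. Feldman [7] shows that unregularized averaging can fail for bounded concave returns on a disc. For general Lipschitz objectives, where the dimension cannot be removed, see [6]. Hazan, Levy, and Shalev-Shwartz [8] treat stochastic quasiconvex optimization, but require a local form of quasiconvexity of the sample averages themselves. For zero–one quasiconcave returns, the scenario method [2, 3] leads to the rate $\sqrt{d\log n/n}$; Theorem 3.5 removes the logarithm. To my knowledge, the two Lipschitz regimes are new.

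Several tools are borrowed. Lemma 3.2 uses the Helly argument of [2]. Covers built by enumerating the runs of a learner appear in [1, 9], and Procedure 2.4 uses Shor's space dilation [13]. Lemma 3.4 combines Dudley's chaining with the idea of charging fluctuations to excess loss [4, 10]. Construction 3.7 uses the random caps of [7].

## 2. CRITERION FILTERS FOR QUASICONCAVE RETURNS

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_4=(\mathrm E X^4)^{1/4}$.

PROBLEM 2.1. The policy set $\Theta$ is a disjoint union of $K$ classes $\Theta_\alpha$. Each is a nonempty compact convex subset of the unit ball of its own space $R^{d_\alpha}$, $d_\alpha\ge1$. In period $n$ the decision maker selects $\theta_n$, observes a state $\omega_n$, and receives $W(\omega_n,\theta_n)\in[0,1]$. The function $W$ is known and jointly measurable. Successive uses of class $\alpha$ reveal independent drawings from an unknown distribution $\sigma_\alpha$, independently across classes. The standing assumption is:

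(Q) The sets $\{\theta\in\Theta_\alpha: W(\omega,\theta)\ge u\}$ are closed and convex for all $\omega,\alpha,u$.

For $1\le L\le\infty$ one may add the following condition, which is vacuous when $L=\infty$:

(L) Each $W(\omega,\cdot)$ is $L$-Lipschitz on each class.

The true criterion, its maximum, and the loss are

$$W_\infty(\theta)=\int W(\omega,\theta)\,\sigma_\alpha(d\omega)\quad(\theta\in\Theta_\alpha),\qquad W^*=\max W_\infty,\qquad \ell=W^*-W_\infty.$$

The maximum exists because $W_\infty$ is upper semicontinuous, by Fatou's lemma. Probability spaces are taken to be complete, so the projections used below are measurable [11, Chapter 14].

EXAMPLE 2.2. Condition (Q) holds for a planner who is paid if $\theta$ lies in a random closed convex set. It holds for a seller who earns $\theta 1\{\theta\le\omega\}$ at price $\theta\in[0,1]$. It also holds for a gambler who places bets $\theta$ and values the winnings by any nondecreasing, right-continuous, state-dependent utility with values in $[0,1]$.

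The first procedure passes each return through a random threshold before averaging, a device known as dithering.

PROCEDURE 2.3 (One-bit filter). Draw $U_1,U_2,\ldots$ independently and uniformly from $[0,1]$. In the first $K$ periods use each class once.

Period $n$ $(n>K)$.

Filter: Let $I_n(\alpha)$ be the set of earlier periods in which class $\alpha$ was used. Put

$$W_n^\wedge(\theta)=\frac{\sqrt{n/K}+\sum_{j\in I_n(\alpha)}1\{W(\omega_j,\theta)\ge U_j\}}{\operatorname{card}I_n(\alpha)},\qquad\theta\in\Theta_\alpha .$$

Control: Choose a class containing a maximizer of $W_n^\wedge$. Within that class select a maximizer of least norm, breaking remaining ties lexicographically.

The term $\sqrt{n/K}$ is an optimistic prior criterion. It affects only the choice of class.

The second procedure is for $K=1$, $d=d_1$, and $L<\infty$. It uses its first observations to list candidate policies, and applies a linear filter to that list.

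PROCEDURE 2.4 (Filter on a learned list). Given $0<\gamma\le1$, put

$$s=\frac1{\gamma\sqrt d},\qquad k=\lceil d\min\{s,s^2\}\rceil,\qquad M=d\log_2(1+2s^2).$$

Call a sequence of $k$ nonnegative integers *admissible* if its sum is at most $2k$ and at most $M$ of its terms are nonzero.

List: For each pair $(a_t),(b_t)$ of admissible sequences, start from the identity matrix $A_0$ and the least-norm point $y_0$ of $\Theta$. At step $t=1,\ldots,k$ consider the set

$$\{\theta\in\Theta: W(\omega_t,\theta)\ge W(\omega_t,y_{t-1})+L\gamma a_t\}.\tag{2.1}$$

If $a_t=0$ or this set is empty, leave $A$ and $y$ unchanged. Otherwise let $g_t$ be the unit vector from $y_{t-1}$ toward its nearest point in (2.1), and put

$$u_t=g_t^{\top}A_{t-1}^{-1}g_t,\qquad A_t=A_{t-1}+g_tg_t^{\top}/u_t .$$

Let $y_t$ be the projection of $y_{t-1}+\gamma b_tA_{t-1}^{-1}g_t/u_t$ onto $\Theta$ in the norm $\|x\|_{A_t}=(x^\top A_tx)^{1/2}$. The list $N_\gamma$ consists of all final points $y_k$ obtained in this way.

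Filter and control: After $n>k$ observations, select a maximizer of $\sum_{j=k+1}^nW(\omega_j,\cdot)$ over $N_\gamma$.

## 3. OPTIMAL RATES

In this section $K=1$, and the class subscript is dropped. Ordinary covering numbers of $\Theta$ are too large for the desired bounds. The proofs instead use small sets of policies which nearly *dominate* every policy, state by state.

DEFINITION 3.1. Put

$$\rho(\theta,y)=\int[W(\omega,\theta)-W(\omega,y)]^+\sigma(d\omega).$$

A *$(\delta,h)$-cover* is a random nonempty set $N\subseteq\Theta$ with at most $e^h$ elements such that

$$\mathrm E\min_{y\in N}\rho(\theta,y)\le\delta\qquad\text{for every }\theta\in\Theta .$$

Let $S_j=\{\theta:W(\omega_j,\theta)\ge U_j\}$. Integration over $U_j$ gives

$$P(\theta\in S_j)=W_\infty(\theta),\qquad P(\theta\in S_j,\ y\notin S_j)=\rho(\theta,y).\tag{3.1}$$

Thus rounding to one bit changes neither the true criterion nor the covers. For a finite index set $I$, let $y(I)$ be the least-norm point of $\Theta\cap\bigcap_{j\in I}S_j$. If this intersection is empty, put $y(I)=y(\varnothing)$.

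LEMMA 3.2. (i) *If the sets $S_j$, $j\in I$, have a common point, then there is $I'\subseteq I$ with $\operatorname{card}I'\le d$ such that $y(I'')=y(I)$ whenever $I'\subseteq I''\subseteq I$.*

(ii) *For $0<\delta\le1$ there is a $(\delta,d\log(e/\delta))$-cover.*

PROOF. The convex set $B=\{\theta\in\Theta:\|\theta\|<\|y(I)\|\}$ and the sets $S_j$, $j\in I$, have no common point. By Helly's theorem, some $d+1$ or fewer of them have none. The set $B$ must be among these; let $I'$ index the others. Uniqueness of the least-norm point gives (i).

For (ii), put $k=\lfloor d/\delta\rfloor$ and

$$N=\{y(I):I\subseteq\{1,\ldots,k\},\ \operatorname{card}I\le d\}.$$

Then $\operatorname{card}N\le(ek/d)^d\le(e/\delta)^d$. Fix $\theta$ and let $I=\{j\le k+1:\theta\in S_j\}$. By (i), at most $d$ indices $j\in I$ satisfy $y(I\setminus\{j\})\notin S_j$. The point $y=y(I\setminus\{k+1\})$ belongs to $N$ and is independent of $S_{k+1}$. Symmetry and (3.1) give $\mathrm E\rho(\theta,y)\le d/(k+1)\le\delta$. ■

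LEMMA 3.3. *Under* (L) *with $L<\infty$, the list $N_\gamma$ is a $(3L\gamma,\ Cd\min\{s^2,s^{1/2}\})$-cover.*

PROOF. Fix $\theta$ and run the recursion of Procedure 2.4 with

$$a_t=\big\lfloor [W(\omega_t,\theta)-W(\omega_t,y_{t-1})]^+/(L\gamma)\big\rfloor .$$

Call step $t$ *active* if $a_t\ge1$. At such a step $\theta$ lies in the convex set (2.1), whose distance from $y_{t-1}$ is at least $\gamma a_t$ by (L). Hence

$$r_t\equiv g_t^\top(\theta-y_{t-1})\ge\gamma a_t .$$

Take $b_t=\lfloor r_t/\gamma\rfloor\ge a_t$ at active steps and $b_t=0$ otherwise. It will be shown that both sequences are admissible. Sums involving $r_t$ or $u_t$ run over active steps.

At an active step, $e_t=r_t-\gamma b_t$ lies in $[0,r_t/2]$. Put $x=\theta-y_{t-1}$ and $x'=x-\gamma b_tA_{t-1}^{-1}g_t/u_t$. Then $g_t^\top x'=e_t$, and expansion gives

$$\|x'\|_{A_t}^2=\|x\|_{A_{t-1}}^2-\frac{r_t^2-2e_t^2}{u_t}\le\|x\|_{A_{t-1}}^2-\frac{r_t^2}{2u_t}.$$

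Projection onto $\Theta$ cannot increase the distance to $\theta$, and $\|\theta-y_0\|\le\|\theta\|\le1$. Therefore

$$\sum r_t^2/u_t\le2.\tag{3.2}$$

Also

$$A_t^{-1}=A_{t-1}^{-1}-\frac{A_{t-1}^{-1}g_tg_t^\top A_{t-1}^{-1}}{2u_t}.$$

Since $\|A_{t-1}^{-1}g_t\|\ge u_t$, the trace of the inverse falls by at least $u_t/2$. Thus $\sum u_t\le2d$, and (3.2) with the Cauchy–Schwarz inequality gives $\sum r_t\le2\sqrt d$. Since $u_t\le1$ and $r_t\ge\gamma$, (3.2) also gives $\sum r_t\le2/\gamma$. Consequently

$$\sum a_t\le\sum b_t\le2\min\{\sqrt d/\gamma,\ 1/\gamma^2\}\le2k.$$

Each active step doubles the determinant, while

$$\operatorname{tr}A_k=d+\sum1/u_t\le d+2/\gamma^2=d(1+2s^2).$$

Since $\det A_k\le(\operatorname{tr}A_k/d)^d$, there are at most $M$ active steps. This proves admissibility.

Replacing a tail of both sequences by zeros preserves admissibility, so every $y_t$ belongs to $N_\gamma$. Since $y_{t-1}$ is independent of $\omega_t$,

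$$k\,\mathrm E\min_{y\in N_\gamma}\rho(\theta,y)\le\sum_{t=1}^k\mathrm E\rho(\theta,y_{t-1})\le L\gamma\,\mathrm E\sum_{t=1}^k(a_t+1)\le3L\gamma k.$$

It remains to count admissible sequences. There are at most $\binom{3k}{k}\le8^k$. This suffices when $s\le1$, because then $k\le2ds^2$. When $s>1$, one has $k\le2ds$, and their number is at most

$$\sum_{j\le M}\binom kj\binom{2k}j\le s^{2M}(1+1/s)^{3k}\le\exp(2M\log s+6d)\le\exp(Cd\sqrt s).$$

The size of $N_\gamma$ is at most the square of this number. ■

Domination is only a one-sided approximation. However, if $y$ dominates $\theta$ and their returns differ greatly, then $\theta$ has a large loss. The next lemma uses that loss to absorb the estimation error.

LEMMA 3.4. *Let $1\le h_0\le\cdots\le h_J$, and suppose a $(2^{-j},h_j)$-cover exists for each $j<J$. Let $F$ be an indexed family of at most $e^{h_J}$ policies, each a function of a fixed set of at most $h_J$ of the observations $\omega_1,\ldots,\omega_n$. Put $\overline W=n^{-1}\sum_iW(\omega_i,\cdot)$ and*

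$$X=\max_{\theta\in F}\big[\,|\overline W(\theta)-W_\infty(\theta)|-\tfrac12\ell(\theta)\big]^+ .$$

*Then*

$$\|X\|_4\le C\sum_{j=0}^J\Big[\Big(\frac{2^{-j}h_j}{n}\Big)^{1/2}+\frac{h_j}n\Big].\tag{3.3}$$

*Moreover, every maximizer $\hat\theta$ of $\overline W$ over $F$ satisfies*

$$\ell(\hat\theta)\le3\min_F\ell+4X.\tag{3.4}$$

PROOF. Draw the covers $N_0,\ldots,N_{J-1}$ independently of one another and of the observations, and put $N_J=F$. For $j\ge1$, assign to each $\theta\in N_j$ a parent $y\in N_{j-1}$ minimizing $\rho(\theta,y)$, and put $Y_{j,\theta}=W(\cdot,\theta)-W(\cdot,y)$. Since $|x|=2x^+-x$,

$$\int|Y_{j,\theta}|\,d\sigma=2\rho(\theta,y)+\ell(\theta)-\ell(y).\tag{3.5}$$

Put $Y_{0,\theta}=W(\cdot,\theta)$ and

$$\lambda_j=\min\{\tfrac12,(2^jh_j/n)^{1/2}\}.$$

The sequence $\lambda_j$ is nondecreasing. With a bar denoting the sample average, define

$$Z_j=\max_{\theta\in N_j}\Big[n\lambda_j\Big|\overline Y_{j,\theta}-\int Y_{j,\theta}\,d\sigma\Big|-n\lambda_j^2\int|Y_{j,\theta}|\,d\sigma\Big]^+ .$$

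For $|Y|\le1$ and $|\lambda|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathrm E\exp\{\lambda(Y-\mathrm EY)-\lambda^2\mathrm E|Y|\}\le1.$$

Apply this conditionally on the covers and, for a member of $N_J$, on the observations which determine it. Those observations contribute at most $2\lambda_Jh_J\le h_J$ to the exponent. Markov's inequality and a union bound give $P(Z_j>t)\le2e^{2h_j-t}$ for $t>0$. Hence $\|Z_j\|_4\le Ch_j$.

For $\theta\in F$, let $\theta^J=\theta,\theta^{J-1},\ldots,\theta^0$ be its chain of parents. Since $\ell\ge0$ and $\lambda_j$ is nondecreasing, summation by parts gives

$$\sum_{j=1}^J\lambda_j[\ell(\theta^j)-\ell(\theta^{j-1})]\le\lambda_J\ell(\theta)\le\tfrac12\ell(\theta).$$

Now $W(\cdot,\theta)=\sum_jY_{j,\theta^j}$. By (3.5) and the definition of $Z_j$,

$$|\overline W(\theta)-W_\infty(\theta)|-\tfrac12\ell(\theta)\le\lambda_0+2\sum_{j=1}^J\lambda_j\rho(\theta^j,\theta^{j-1})+\sum_{j=0}^J\frac{Z_j}{n\lambda_j}.$$

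Average over the covers, holding the observations fixed. Since $\theta^j$ is independent of $N_{j-1}$, the average of $\rho(\theta^j,\theta^{j-1})$ is at most $2^{1-j}$. The resulting bound does not depend on $\theta$, so

$$X\le\sum_{j=0}^J\Big[4\lambda_j2^{-j}+\frac{\mathrm E(Z_j\mid\omega_1,\ldots,\omega_n)}{n\lambda_j}\Big].$$

The inequalities of Minkowski and Jensen yield (3.3).

Finally, for any $\theta\in F$, the inequality $\overline W(\hat\theta)\ge\overline W(\theta)$ implies

$$\ell(\hat\theta)-\ell(\theta)\le\tfrac12\ell(\hat\theta)+\tfrac12\ell(\theta)+2X.$$

This gives (3.4). ■

THEOREM 3.5. *Assume* (Q). *Let $\hat\theta_n$ be selected by Procedure* 2.3 *after $n\ge1$ observations, and put $Q_n(\theta)=n^{-1}\sum_{j\le n}1\{\theta\in S_j\}$. There is a random variable $X_n\ge0$ such that*

$$\|X_n\|_4\le C\sqrt{d/n},\qquad\ell(\hat\theta_n)\le4X_n,\qquad\max Q_n\le W^*+X_n .$$

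PROOF. If $n<d$, take $X_n=1$. Otherwise let $F$ consist of a maximizer of $W_\infty$ and all points $y(I)$ with $I\subseteq\{1,\ldots,n\}$, $\operatorname{card}I\le d$.

Let $I=\{j\le n:\hat\theta_n\in S_j\}$. Every point of $\Theta\cap\bigcap_{j\in I}S_j$ maximizes $Q_n$. The least-norm rule therefore gives $\hat\theta_n=y(I)$, which belongs to $F$ by Lemma 3.2(i).

Apply Lemma 3.4 to the one-bit returns, with observations $(\omega_j,U_j)$. Take $h_j=3d\,2^{j/2}$ and $n/d\le2^J<2n/d$. Since $\log(ex)\le2\sqrt x$ for $x\ge1$, Lemma 3.2(ii) supplies the covers, and $F$ has at most $1+(en/d)^d\le e^{h_J}$ members. Both sums in (3.3) are geometric and at most $C\sqrt{d/n}$. Take $X_n=X$. The other two assertions follow from (3.4) and the definition of $X$. ■

THEOREM 3.6. *Assume* (Q) *and* (L) *with $L<\infty$. Suppose*

$$\varepsilon\equiv\min\{(L\sqrt d/n)^{1/2},\ (L^2/n)^{1/3}\}\le1/144.$$

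*Choose $J$ with $\varepsilon/2<2^{-J}\le\varepsilon$. Then Procedure* 2.4 *with $\gamma=2^{-J}/(3L)$ has expected loss at most $C\varepsilon$.*

PROOF. The definition of $\varepsilon$ gives

$$\min\{L\sqrt d/\varepsilon,\ L^2/\varepsilon^2\}\le n\varepsilon.\tag{3.6}$$

Since $1/\gamma<6L/\varepsilon$, it follows that $k\le72n\varepsilon\le n/2$. Lemma 3.3, applied to a maximizer of $W_\infty$, gives $\mathrm E\min_{N_\gamma}\ell\le\varepsilon$.

Condition on $N_\gamma$ and apply Lemma 3.4 to the remaining $n-k$ observations, with

$$F=N_\gamma,\qquad s_j=3L2^j/\sqrt d,\qquad h_j=Cd\min\{s_j^2,s_j^{1/2}\}.$$

Lemma 3.3 supplies the covers. Since $h_{j+1}\ge\sqrt2\,h_j$,

$$\sum_jh_j\le Ch_J\le Ck\le Cn\varepsilon.$$

Moreover, $2^{-j}h_j\le CL\sqrt d\min\{s_j,s_j^{-1/2}\}$. This bound decays geometrically on both sides of $s_j=1$. By (3.6),

$$\sum_j(2^{-j}h_j)^{1/2}\le C\big(L\sqrt d\min\{1,s_J\}\big)^{1/2}\le C\varepsilon\sqrt n .$$

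The conclusion follows from (3.3) and (3.4). ■

The lower bound uses common states to push the optimum out to the sphere, where there is room for exponentially many candidates. Only the remaining states, which are rare in high dimension, show which candidate is best.

CONSTRUCTION 3.7. Let $\Theta$ be the unit ball. Fix an integer $1\le D\le d$ and numbers $0<p\le1$, $0<\beta\le\frac12$.

In the first $D$ coordinates choose a maximal set $V\subseteq\{\pm D^{-1/2}\}^D$ with pairwise inner products at most $\frac12$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-D/8}$ of the cube. Thus $\operatorname{card}V\ge e^{D/8}$, and in particular $\operatorname{card}V\ge2$. Put

$$\psi_v(\theta)=[v^\top\theta-\tfrac78]^+,\qquad\Psi=\sum_{v\in V}\psi_v,\qquad\Pi=\operatorname{conv}(V\cup\{0\}).$$

The caps $\{\psi_v>0\}$ are disjoint in $\Theta$, because $\|v+w\|\le\sqrt3<\frac74$ for $v\ne w$. Hence every partial sum of the $\psi_v$ is convex and 1-Lipschitz on $\Theta$.

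Define a distribution $\sigma_0$ on finitely many states as follows.

1. With probability $2/5$, the return is $\min\{1,p\sqrt D[\pm\theta_i]^+\}$. The sign and the coordinate $i\le D$ are uniform.
2. With probability $p/2$, the state is a uniformly random subset $A\subseteq V$, with return
$$1-\tfrac25\sum_{v\in A}\psi_v(\theta)-\tfrac35\operatorname{dist}(\theta,\Pi).$$
3. Otherwise the return is zero.

All these functions are quasiconcave, take values in $[0,1]$, and are $\max\{1,p\sqrt D\}$-Lipschitz. Under $\sigma_0$,

$$W_\infty(\theta)\le\frac p2+\frac p5\Big[\|\theta\|-\tfrac12\Psi(\theta)-\tfrac32\operatorname{dist}(\theta,\Pi)\Big]\le\frac{11p}{16},\tag{3.7}$$

with equality throughout at each $v\in V$. The first inequality uses $\sum_{i\le D}|\theta_i|\le\sqrt D\|\theta\|$. For the second, write $\theta\in\Pi$ as a convex combination to obtain $\|\theta\|^2\le\frac78+\Psi(\theta)$. Then $\|\theta\|\le(1+\|\theta\|^2)/2$ gives $\|\theta\|-\frac12\Psi(\theta)\le\frac{15}{16}$ on $\Pi$. The left side is $\frac32$-Lipschitz, which proves (3.7) on all of $\Theta$.

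Obtain $\sigma_v$ from $\sigma_0$ by lowering the probability that $v\in A$ to $\frac12-\beta$. This adds $p\beta\psi_v/5$ to the criterion. Therefore, under $\sigma_v$,

$$\ell(\theta)\ge p\beta/40\qquad\text{whenever }\psi_v(\theta)=0.\tag{3.8}$$

Let $\Lambda_v$ be the likelihood ratio of $m$ observations under $\sigma_v$ to $\sigma_0$. Direct calculation gives $\mathrm E_0\Lambda_v^2=(1+2p\beta^2)^m$, and $\mathrm E_0\Lambda_v\Lambda_w=1$ for $v\ne w$.

Suppose $2mp\beta^2\le D/16$. Then $\mathrm E_0\Lambda_v^2\le(\operatorname{card}V)^{1/2}$, and the average of the $\Lambda_v$ has second moment at most 2. Let $G$ and pairwise disjoint $G_v$ be events determined by these observations and independent auxiliary randomness. By the Cauchy–Schwarz inequality,

$$\operatorname{ave}_vP_v(G_v)\le(\operatorname{card}V)^{-1/4}\le2^{-1/4},\qquad\operatorname{ave}_vP_v(G)\le\sqrt{2P_0(G)}.\tag{3.9}$$

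THEOREM 3.8. *For $n,d\ge1$ and $1\le L\le\infty$, put*

$$r=\min\{1,\ (d/n)^{1/2},\ (L\sqrt d/n)^{1/2},\ (L^2/n)^{1/3}\}.$$

(i) *Every instance of Problem* 2.1 *with one class, of dimension $d$, satisfying* (Q) *and* (L) *has a rule whose expected loss after $n$ observations is at most $Cr$ for all $\sigma$.*

(ii) *There is such an instance, with finitely many states, on which every rule, randomized or not, has expected loss at least $cr$ for some $\sigma$.*

PROOF. Assertion (i) follows from Theorems 3.5 and 3.6 and the bound $\ell\le1$.

For (ii), use Construction 3.7 with

$$D_0=\min\{n,(Ln)^{2/3}\},\quad D=\min\{d,\lfloor D_0\rfloor\},\quad p=\min\{1,L/\sqrt D\},\quad\beta^2=\frac{D}{32np}.$$

Condition (L) holds, and $D\le np$ ensures $\beta\le\frac12$. Let $G_v$ be the event that the selected policy lies in the cap of $v$. By (3.8) and (3.9), the expected loss under some $\sigma_v$ is at least

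$$(1-2^{-1/4})\,p\beta/40\ge c\sqrt{pD/n}.$$

Here $pD=\min\{D,L\sqrt D\}$. If $D=d$, then $\sqrt{pD/n}\ge r$. Otherwise $D\ge D_0/2$. In that case $pD\ge n/2$ when $n\le L^2$, and $pD\ge L^{4/3}n^{1/3}/2$ when $n>L^2$. Either way, $\sqrt{pD/n}\ge r/\sqrt2$. ■

## 4. FAILURE OF LINEAR FILTERING

Rounding to one bit discards information, so one might expect the unrounded returns to work at least as well. They do not. After $n$ observations, the general linear filter of [14, Procedure 2.3] assigns to a policy the score

$$F_\theta(z)=H_0(\theta)+\sum_{j=1}^nH_j(\theta)z_j,\qquad z_j=W(\omega_j,\theta),\tag{4.1}$$

where $H_0$ is the weighted prior criterion.

THEOREM 4.1. *Let $\Theta$ be the unit disc, $n\ge2$, and $0<\varepsilon<\frac14$. Fix any $H_0:\Theta\to R$ and any weights satisfying $0<H_-\le H_j(\theta)\le H_+<\infty$ for $j\ge1$. There is a distribution on finitely many continuous quasiconcave return functions, with values in $[0,1]$, such that*

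(i) *$W^*\ge1-2\varepsilon$;*

(ii) *with probability at least $1-2^{1-n}-\varepsilon$, every maximizer of* (4.1) *has $W_\infty\le\varepsilon$.*

PROOF. If $H_0$ is unbounded above, no maximizer exists. Suppose it is bounded above. If $\sup_OH_0$ can be made arbitrarily negative by the choice of a nonempty open $O\subseteq\Theta$, then some such $O$ never contains a maximizer. A single conical return function of height 1, supported in $O$, then proves the theorem. It may therefore be assumed that these suprema are bounded below.

Put $\kappa=H_-/(nH_+)$. For a large integer $m$ and $1\le i\le m$, define

$$a_i=1-\varepsilon(1-i/m)^2,\qquad b_i=1-\varepsilon(i/m)^2 .$$

A state consists of a fair sign and an independent set $A\subseteq\{1,\ldots,m\}$, which contains each index independently with probability $\varepsilon$. Choose $m$ so large that each of the following has probability at least $1-\varepsilon$.

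(a) The vertices of a regular $m$-gon indexed by $A$ have its center in their convex hull.

(b) Every $p\in[0,1]$ satisfies $(i/m-p)^2\le\kappa/(2m)$ for some $i$ belonging to all $n$ observed sets.

For (b), it suffices that each of $O(\sqrt m)$ blocks, with length of order $\sqrt m$, contain a common index. Each index is common with probability $\varepsilon^n$, independently, so this holds with probability tending to 1.

Put $\eta=H_-\varepsilon\kappa/(2m)$. There is an open disc $O\subseteq\Theta$ such that

$$\sup_{\theta\in O'}F_\theta(z)>\sup_{\theta\in O}F_\theta(z)-\eta\tag{4.2}$$

for every nonempty open $O'\subseteq O$ and every $z\in\{a_1,b_1,\ldots,a_m,b_m\}^n$. Indeed, for one $z$, choose an open set whose supremum is within $\eta/2$ of the infimum of all such suprema. Property (4.2) passes to open subsets, so the finitely many $z$ can be treated in succession.

Place a regular $m$-gon in $O$, with vertices $v_1,\ldots,v_m$ in cyclic order. For each $i$, the compact sets

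$$\operatorname{conv}\{v_l:l\ge i\},\qquad\operatorname{conv}\{v_l:l\le i\},\qquad\operatorname{conv}\{v_l:l\ne i\}\tag{4.3}$$

have no common point, since the first two meet only at $v_i$. Choose $\tau>0$ so that, for every $i$, no point is within $2\tau$ of all three. Require also that the $2\tau$-neighborhood of the polygon lie in $O$.

Choose $2\tau=\tau_0>\cdots>\tau_m=\tau$. Let $\phi_i$ equal 1 on $[0,\tau_i]$, vanish on $[\tau_{i-1},\infty]$, and be linear between. With $a_0=0$, give the state $(+,A)$ the return

$$\sum_{i=1}^m(a_i-a_{i-1})\,\phi_i\big(\operatorname{dist}(\theta,\operatorname{conv}\{v_l:l\in A,\ l\ge i\})\big).$$

Distance to the empty set is infinite. If one factor $\phi_i$ is positive, all earlier factors equal 1. Each nonempty upper level set at a positive level is therefore a closed neighborhood of one of these convex hulls. Thus the return is continuous and quasiconcave. Define the return of $(-,A)$ in the same way, reversing the order of the vertices and using the levels $b_m<\cdots<b_1$.

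By (a), the center has expected return at least $(1-\varepsilon)^2$. This proves (i).

Now suppose that (b) holds and both signs are observed. Let $W_\infty(\theta)>\varepsilon$. For each $i$, the point $\theta$ is at distance less than $2\tau$ from the third set in (4.3), since otherwise its return vanishes unless $i\in A$. In particular, $\theta\in O$.

Let $j$ be the largest index for which $\theta$ is at distance less than $2\tau$ from the first set in (4.3). Its distance from the second set is then at least $2\tau$. It follows that $j<m$, and that its return is at most $a_j$ in positive states and at most $b_{j+1}$ in negative states.

Let $p\in[\kappa,1-\kappa]$ be the fraction of $\sum_{l=1}^nH_l(\theta)$ carried by the positive observations. The inequality $px^2+(1-p)y^2\ge p(1-p)(x+y)^2$ gives

$$pa_j+(1-p)b_{j+1}\le1-\varepsilon p(1-p)(1+1/m)^2\le1-\varepsilon p(1-p)-\varepsilon\kappa/m .$$

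For the index $i$ supplied by (b),

$$pa_i+(1-p)b_i=1-\varepsilon p(1-p)-\varepsilon(i/m-p)^2\ge1-\varepsilon p(1-p)-\varepsilon\kappa/(2m).$$

Let $z$ have entries $a_i$ at positive observations and $b_i$ at negative ones. Then $F_\theta(z)$ exceeds the actual score of $\theta$ by at least $\eta$. Every policy within $\tau$ of $v_i$ has observed returns at least $z$. By (4.2), one of these policies has a strictly higher score than $\theta$. Hence $\theta$ is not a maximizer, which proves (ii). ■

REMARK. The distribution depends on $n$, so Theorem 4.1 is compatible with the convergence results of [14]. On the same distribution, Procedure 2.3 has expected loss at most $C/\sqrt n$.

## 5. CONTROL-DEPENDENT STATES

With several classes, the stability theorems of [14] guarantee optimality only within a class. The one-bit filter approaches the global optimum in average expected return, at the best possible rate. For finite policy classes, the corresponding minimax rate is given in [5].

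THEOREM 5.1. *Put $\bar d=\sum_\alpha d_\alpha$ and let $T\ge\bar d$. In Problem* 2.1 *under* (Q), *Procedure* 2.3 *satisfies*

$$\mathrm E\sum_{n=1}^T\ell(\theta_n)\le C\sqrt{\bar dT}.$$

*For all $d_1,\ldots,d_K$ there is an instance on which every procedure has expected cumulative loss at least $c\sqrt{\bar dT}$ for some choice of the $\sigma_\alpha$.*

PROOF. Put $w_n=\sqrt{n/K}$. Let $B_m$ be the sum of the one-bit returns of a fixed global maximizer over the first $m$ drawings of its class. Define

$$\xi_n=\sup_{m\ge1}\,[W^*-(B_m+w_n)/m]^+ .$$

For $x>0$, Hoeffding's lemma shows that $\exp\{8x(mW^*-B_m-mx)\}$ is a supermartingale. The maximal inequality gives $P(\xi_n>x)\le e^{-8w_nx}$. Hence $\mathrm E\xi_n\le1/(8w_n)$.

Put $\Delta_\alpha=\min_{\Theta_\alpha}\ell$, and let $X_{\alpha,m}$ be the variable of Theorem 3.5 for the first $m$ drawings of class $\alpha$. If that class is selected in period $K<n\le T$ after $m$ previous uses, then

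$$\Delta_\alpha\le\xi_n+X_{\alpha,m}+w_T/m,\qquad\ell(\theta_n)\le\Delta_\alpha+4X_{\alpha,m}.$$

When $m\Delta_\alpha\ge2w_T$, the first inequality gives $\Delta_\alpha\le2\xi_n+2X_{\alpha,m}$. Over all other values of $m\ge1$, the terms $\Delta_\alpha$ total at most $2w_T$ for each class. Each pair $(\alpha,m)$ occurs at most once. Thus, for any $\eta>0$,

$$\sum_{n\le T}\ell(\theta_n)\le K+2Kw_T+2\sum_{n\le T}\xi_n+6T\eta+6\sum_\alpha\sum_{m\ge1}[X_{\alpha,m}-\eta]^+ .$$

By Theorem 3.5,

$$\sum_{m\ge1}\mathrm E[X_{\alpha,m}-\eta]^+\le C\sum_{m\ge1}\min\Big\{\sqrt{\frac{d_\alpha}m},\ \frac{d_\alpha^2}{m^2\eta^3}\Big\}\le\frac{Cd_\alpha}\eta .$$

Taking $\eta=\sqrt{\bar d/T}$ and using $K\le\bar d\le T$ proves the upper bound.

For the lower bound, use Construction 3.7 in every class, with $p=1$, $D=d_\alpha$, and $\beta^2=\bar d/(6400T)$. Under the distributions $\sigma_0$, every class has maximum $11/16$. Let $T_\alpha$ count the uses of class $\alpha$. Choose $\alpha$ with $\mathrm E_0T_\alpha\le Td_\alpha/\bar d$, and put $m=\lfloor200Td_\alpha/\bar d\rfloor$. Then $2m\beta^2\le d_\alpha/16$, and the event $G=\{T_\alpha>m\}$ has $P_0(G)\le1/200$.

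Replace $\sigma_0$ by $\sigma_v$ in this class only. Let $G_v$ be the event that $T_\alpha\le m$ and more than $T/2$ selections lie in the cap of $v$. These events are disjoint. Both they and $G$ depend on class $\alpha$ only through its first $m$ drawings.

By (3.9), for some $v$ neither $G$ nor $G_v$ occurs with probability at least $1-\frac1{10}-2^{-1/4}>\frac1{20}$. On that event at least $T/2$ selections lie outside the cap, and each loses at least $\beta/40$. The expected cumulative loss is therefore at least $T\beta/1600\ge c\sqrt{\bar dT}$. ■

## 6. CONCLUSION

For bounded, upper semicontinuous, quasiconcave returns and independent states, the minimax loss has been determined within constant factors in the sample size, the dimension, and the Lipschitz constant jointly. Without a Lipschitz bound, random rounding to one bit gives an optimal criterion filter, also when the state distribution depends on the policy class. Linear filters with weights bounded between positive constants fail in the plane, which confirms the suggestion in [14] that nonlinear filtering can be advantageous. Rates for dependent states, and sharp cumulative rates for several classes under a Lipschitz bound, are not settled here.
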